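\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Distribution-Free Analysis of Filtered Projections onto a Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leading serial and parallel methods for projection onto a simplex begin with Condat's Filter, whose average effect has been analyzed for i.i.d.\ uniform entries. We analyze it for an arbitrary vector in random order. Let $b$ be the scale of the simplex, and let $s(\beta)$ count the nonzeros of the projection at scale $\beta$. For every vector whose $n$ entries differ by less than $b$, which a standard reduction ensures, $k$ parallel Filters retain $\Theta(h)$ entries in expectation, where $h$ is the least solution of $s(knb/h)\le h$. Reduction to $n/k$ entries is therefore governed by sparsity at scale $k^2b$. For every vector, Condat's method takes expected time $O(n+s(2b)^2)$. In contrast, Michelot's method, and Condat's method in the worst order, can take time of order $n\log n/\log\log n$ even when $s(2b)$ is constant. We prove that these bounds are tight and give their parallel counterparts.
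\end{abstract}

\section{Introduction}
Let $d\in\mathbb{R}^n$ and $b>0$. We study algorithms that compute
\begin{equation}\label{eq:proj}
\mathrm{proj}_{\Delta_b}(d):=\mathrm{argmin}_{v\in\Delta_b}\|v-d\|_2,\qquad
\Delta_b:=\Big\{v\ge0\ \Big|\ \sum_{i=1}^nv_i=b\Big\}.
\end{equation}

\subsection{Applications}
Problem~(\ref{eq:proj}) is solved at every step of a projected gradient method over a simplex. Projection onto an $\ell_1$ ball reduces to it by taking absolute values \citep{duchi}, so our results apply there too. The problem has linear-time algorithms based on median finding \citep{brucker}. In practice, however, the method of \citet{condat} and its descendants are preferred, although their worst case is quadratic. They begin with a procedure, called the Filter, that typically discards most of $d$. \citet{dai} and \citet{secchin} run one Filter on each of $k$ cores and merge the results.

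\subsection{Contributions}
For i.i.d.\ uniform entries and fixed $b$, \citet{dai} show that Condat's method takes expected time $O(n)$ and that $k$ Filters retain $O((kn^2)^{1/3})$ entries. They attribute the success of their distributed scheme on other data to the sparsity of the projection. This suggests a question: \emph{without any distributional model, which sparsity does the Filter exploit?}

We answer it for a fixed vector whose entries are read in random order. Write $s(\beta)$ for the number of nonzeros of $\mathrm{proj}_{\Delta_\beta}(d)$.
\begin{itemize}
\item Once the entries at or below $\max_id_i-b$ are dropped, the expected number retained by $k$ Filters is within absolute constant factors of the least $h$ with $s(knb/h)\le h$. This holds for each individual input (Theorem~\ref{thm:law}).
\item Condat's method takes expected time $O(n+s(2b)^2)$ on every input, and $O(n\log\log n)$ on every input if $b$ is drawn uniformly from an interval $[b_0,2b_0]$ (Theorem~\ref{thm:serial}). Without the Filter or without the random order, the term $n$ in the first bound becomes $n\log n/\log\log n$ (Theorem~\ref{thm:sharp}).
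\item If the cores share one number after filtering, the parallel method also has a distribution-free bound (Theorem~\ref{thm:parallel}). Sparsity at scale $2b$ does not ensure a speedup: with $s(2b)=12$, the method can be slower than the serial one by a factor of order $\log k/\log\log k$ (Theorem~\ref{thm:parsharp}).
\end{itemize}
The common tool is an inequality for exchangeable sequences, Theorem~\ref{thm:key}.

Besides \citet{dai}, the closest analysis is that of \citet{liu}. They construct quadratic instances for Condat's method in a prescribed order, and show that long runs of small deletions require superexponentially small gaps between entries. We know of no earlier random-order analysis for arbitrary vectors. Michelot's method \citep{michelot} is Newton's method \citep{cominetti}, and we use the inequality of \citet{radzik} for Newton steps, along with his division of the steps into two types.

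Without its resets, and with $b=0$, the Filter is the ``better than average'' selection rule \citep{preater,kps08,broder}, whose asymptotics are known for several families of i.i.d.\ laws. In particular, \citet{kps10} center the mean $p$ of the first $m$ selected items at a level where $mE(X-p)_+$ is constant. Theorem~\ref{thm:key} can be read as a nonasymptotic form of that relation which allows resets and needs neither independence nor regularity. Its proof exchanges a read entry with an unread one, in the spirit of the sampling lemma of \citet{gw}.

Section~\ref{sec:serial} treats serial algorithms, Section~\ref{sec:parallel} treats parallel ones, and Section~\ref{sec:conc} concludes. Proofs are in Appendix~\ref{app:proofs} and examples are in Appendix~\ref{app:ex}.

\section{Background and Serial Algorithms}\label{sec:serial}
Runtime is counted in arithmetic operations, and implied constants are absolute unless stated otherwise. We say that $d$ is \emph{in random order} if it is a uniformly random permutation of a fixed vector. A shuffle enforces this in $O(n)$ time. By conditioning on the multiset of entries, our results also apply to every i.i.d.\ input without a shuffle. We write
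\[L(x):=\frac{\ln(16x)}{\ln\ln(16x)}.\]

\subsection{Properties of Simplex Projection}
Let $x_+:=\max\{x,0\}$, and define
\[G(t):=\sum_{i=1}^n(d_i-t)_+,\qquad N(t):=|\{i\mid d_i>t\}|.\]
For $\beta>0$ there is a unique $\tau(\beta)$ with $G(\tau(\beta))=\beta$, and the projection onto $\Delta_\beta$ has entries $(d_i-\tau(\beta))_+$ \citep{held}. Hence
\[s(\beta)=N(\tau(\beta))=|\{i\mid G(d_i)<\beta\}|,\]
which is nondecreasing and left-continuous in $\beta$. Put $\tau:=\tau(b)$. The \emph{pivot} of a nonempty index set $J$ is
\[\pi(J):=\frac{\sum_{i\in J}d_i-b}{|J|}.\]
Since $G(\pi(J))\ge b$, every pivot is at most $\tau$. In particular, entries with $d_i\le\max_jd_j-b$ project to zero and can be dropped. The remaining vector is \emph{reduced}, meaning that $\max_id_i-\min_id_i<b$.

\subsection{The Filter}
\begin{algorithm}[ht]
\SetKwInput{Input}{Input}\SetKwInput{Output}{Output}
\Input{vector $d$, scale $b$.}
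\Output{index set $J$ and pivot $p=\pi(J)$.}
$J:=\{1\}$, $J':=\emptyset$, $p:=d_1-b$\;
\For{$i=2,\dots,n$}{
 \If{$d_i>p$}{
  $p:=p+(d_i-p)/(|J|+1)$\;
  \lIf{$p>d_i-b$}{$J:=J\cup\{i\}$}
  \lElse{(\emph{reset}) $J':=J'\cup J$, $J:=\{i\}$, $p:=d_i-b$}
 }
}
\For{$i\in J'$}{\lIf{$d_i>p$}{$J:=J\cup\{i\}$, $p:=\pi(J)$}}
\caption{Filter \citep{condat}}\label{alg:filter}
\end{algorithm}

In Algorithm~\ref{alg:filter}, call an entry \emph{accepted} if it passes the test on line~3. The first entry counts as accepted against the pivot $-\infty$. We use three immediate facts.
\begin{itemize}
\item The pivot never decreases, and it is at least $d_i-b$ once $d_i$ has been read.
\item The output consists of accepted entries, and it contains all entries above the final pivot.
\item A reset occurs exactly when the new entry exceeds the mean of the entries in $J$ by at least $b$. Thus a reduced vector causes no resets.
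\end{itemize}

Let $A(\theta)$ be the number of entries accepted against a pivot smaller than $\theta$. The output satisfies
\begin{equation}\label{eq:JA}
|J|\le N(\theta)+A(\theta),\qquad\text{and}\qquad |J|\le A(\theta)\ \text{ if } p<\theta.
\end{equation}
Define the truncation $\psi(x):=\min\{x_+,2b\}$.

\begin{theorem}\label{thm:key}
Let $X_1,\dots,X_\ell,Y$ be exchangeable real random variables, and run the Filter on $X_1,\dots,X_\ell$. For every $\theta\in\mathbb{R}$,
\[E[A(\theta)\,\psi(Y-\theta)]\le8b.\]
\end{theorem}

The idea is as follows. Barring a reset, accepting an entry $X$ changes $|J|(Y-p)$ by exactly $Y-X$. If $X$ and $Y$ are exchangeable and both exceed $p$, this change has mean zero. The proof shows that resets, and the step at which $p$ passes $Y$ or $\theta$, contribute only $O(b)$ in total.

\begin{proposition}\label{prop:count}
Let $d$ be in random order, and run the Filter on any fixed block of positions. For every $\theta\in\mathbb{R}$,
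\[E[A(\theta)]\sum_{i=1}^n\psi(d_i-\theta)\le120\,nb.\]
\end{proposition}

\subsection{Condat's Method}
A \emph{sweep} visits the indices of $J$ in turn. It deletes $i$ whenever $d_i\le\pi(J)$, and updates the pivot at once. Condat's method runs the Filter and then sweeps until nothing is deleted. Michelot's method has no Filter and updates the pivot only between sweeps; we start it from $\{i\mid d_i>\max_jd_j-b\}$. Our upper bounds allow any visiting order within a sweep, and our lower bounds use the input order.

Call $q_0<\dots<q_r=\tau$ a \emph{chain} if each step is at least a Newton step, that is,
\[q_{i+1}\ge q_i+\frac{G(q_i)-b}{N(q_i)}.\]
Its \emph{cost} is $\sum_{i=0}^rN(q_i)$. The pivots between sweeps form a chain (Lemma~\ref{lem:chain}). Let $W$ be the largest cost of a chain with $G(q_0)\le2b$. Thus $W$ bounds the work left after a warm start from the solution for $\Delta_{2b}$. It does not depend on the order of $d$.

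\begin{proposition}\label{prop:W}
For every $d$ the following hold.
\begin{enumerate}
\item[(i)] $W\le2s(2b)^2$.
\item[(ii)] If no entry lies in $(\tau-\delta,\tau]$, where $0<\delta\le b$, then $W\le s(2b)(5+\log_2(b/\delta))$.
\item[(iii)] If $b\sim U[b_0,2b_0]$ and $S:=s(4b_0)$, then $E[W]=O(S\ln\ln(16S))$.
\end{enumerate}
\end{proposition}

Up to $O(n)$ work, a random order is as good as that warm start.

\begin{theorem}\label{thm:serial}
For every $d$ in random order, Condat's method has expected runtime $O(n+W)$, and hence $O(n+s(2b)^2)$. If $b\sim U[b_0,2b_0]$ independently of the order, the expected runtime is $O(n+S\ln\ln(16S))$, where $S=s(4b_0)\le n$.
\end{theorem}

The same proof covers Michelot's iterations started from the output of the Filter, a combination used by \citet{secchin}. Neither the Filter nor the random order can be omitted.

\begin{theorem}\label{thm:sharp}
Let $12\le\sigma\le n$. Over inputs with $s(2b)\le\sigma$, the largest expected runtime of Condat's method in random order is $\Theta(n+\sigma^2)$. For Condat's method in the worst order, and for Michelot's method in any order, the largest runtime is $\Theta(nL(n)+\sigma^2)$.
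\end{theorem}

The instances for the term $\sigma^2$ need very high precision. Those for the term $nL(n)$ need only $O(\log n)$ bits per entry.

\subsection{Summary of Results}
Table~\ref{tab:serial} collects these bounds. The two methods have the same worst-case order and the same average order on uniform inputs \citep{dai}, but the last column separates them.

\begin{table}[ht]\centering
\caption{Largest (expected) runtime over inputs with $s(2b)\le\sigma$.}\label{tab:serial}
\begin{tabular}{lcc}\toprule
Method&Worst order&Random order\\\midrule
Michelot&$\Theta(nL(n)+\sigma^2)$&$\Theta(nL(n)+\sigma^2)$\\
Condat&$\Theta(nL(n)+\sigma^2)$&$\Theta(n+\sigma^2)$\\\bottomrule
\end{tabular}
\end{table}

\section{Parallel Algorithms}\label{sec:parallel}
Assume that $k$ divides $n$, and give each of $k$ cores a block of $n/k$ consecutive entries. The input is taken to be in random order already.

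\subsection{Distributed Filter}
Each core runs the Filter on its block with scale $b$. Let $\I$ be the union of the outputs and $p^*$ the largest final pivot. The set $\I$ is the starting set of \citet{secchin}. It is also the set estimated by \citet{dai}, whose implementation adds one local sweep before merging. Define
\[h_k:=\min\{h>0\mid s(knb/h)\le h\}.\]
The minimum exists because $s$ is left-continuous, and $h_k\le n$.

\begin{theorem}\label{thm:law}
For every reduced $d$ in random order and every $k\ge1$,
\[\frac{h_k}{3072}\le E|\I|\le121\,h_k.\]
\end{theorem}

A serial finishing phase must read the merged set, so linear speedup calls for a set of size $O(n/k)$. By the definition of $h_k$,
\begin{equation}\label{eq:ksq}
h_k\le n/k\quad\Longleftrightarrow\quad s(k^2b)\le n/k.
\end{equation}
This answers our question: the sparsity that matters is that of the projection onto $\Delta_{k^2b}$. For uniform entries $s(\beta)$ has order $\sqrt{\beta n}$, and Theorem~\ref{thm:law} gives the bound $(kn^2)^{1/3}$ together with a matching lower bound (Appendix~\ref{app:ex}).

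For runtime bounds we need a related fact that holds for all vectors: the retained set is rarely large while the pivot is poor.

\begin{proposition}\label{prop:weak}
For every $d$ in random order and every $\lambda>0$,
\[E\big[\,|\I|\,\one\{G(p^*)>\lambda b\}\big]\le120\,kn/\lambda.\]
\end{proposition}

\subsection{Local Projections}
The other scheme of \citet{dai} projects each block exactly. Let $\hat\I$ be the union of the supports of these projections.

\begin{proposition}\label{prop:local}
For every reduced $d$ in random order, $k\le n/2$ and $\lambda>0$,
\[\tfrac12s(kb/2)\le E|\hat\I|\le s(\lambda kb)+ne^{1-\lambda/4}.\]
\end{proposition}

With $\lambda=4+4\ln k$, the last term is $n/k$. So exact local projections exploit sparsity at scale $kb$, up to a logarithmic factor. The second factor $k$ in (\ref{eq:ksq}) is the price of using only the Filter.

\subsection{Parallel Condat's Method}
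On vectors that are not reduced, some communication is needed. If $d=(\lambda b,0,\dots,0)$, then $s(\lambda b)=1$ however large $\lambda$ is, yet $k-1$ cores retain their whole blocks. Algorithm~\ref{alg:par} therefore adds one shared number to the method of \citet{dai}. It omits their local sweep.

\begin{algorithm}[ht]
Run the Filter on each block, in parallel\;
Compute the largest final pivot $p^*$ and send it to all cores\;
Gather $J:=\{i\mid d_i>p^*\}$, each core scanning its own output\;
Sweep $J$ serially until nothing is deleted, and return $J$ and $\tau=\pi(J)$\;
\caption{Parallel Condat's method with a shared pivot}\label{alg:par}
\end{algorithm}

\begin{theorem}\label{thm:parallel}
For every $d$ in random order, Algorithm~\ref{alg:par} has expected runtime
\[O\Big(\frac nk+k+W+\min\{H_k,\,nL(k)\}\Big),\qquad H_k:=\sum_{j\ge1}\min\Big\{s(2^jb),\frac{kn}{2^j}\Big\}.\]
\end{theorem}

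Every term of $H_k$ is at most $h_k$, and $H_k=O(h_k\log(2kn/h_k))$.

\begin{theorem}\label{thm:parsharp}
Let $12\le\sigma\le n$ and $k\ge2$. Over inputs with $s(2b)\le\sigma$, the largest expected runtime of Algorithm~\ref{alg:par} in random order is $\Theta(nL(k)+\sigma^2)$. The lower bound $\Omega(nL(k))$ is attained by a reduced input with $s(2b)=12$, and it also holds for the parallel Condat's method of \citet{dai}.
\end{theorem}

On that input the serial method takes expected time $O(n)$, by Theorem~\ref{thm:serial}.

\subsection{Summary of Results}
\begin{table}[ht]\centering
\caption{Expected behavior on $k$ cores. The first two bounds in the last column assume a reduced vector, and the third refers to Algorithm~\ref{alg:par}.}\label{tab:par}
\begin{tabular}{lcc}\toprule
Quantity&Uniform \citep{dai}&Arbitrary, in random order\\\midrule
$|\I|$&$O((kn^2)^{1/3})$&$\Theta(h_k)$\\
$|\hat\I|$&$O(\sqrt{kn})$&$\le s(4k(1+\ln k)b)+n/k$\\
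Runtime&$O(n/k+(kn^2)^{1/3})$&$O(n/k+k+W+H_k)$\\\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:par} compares the two models. On uniform inputs our runtime bound specializes to the earlier one with no loss in order (Appendix~\ref{app:ex}).

\section{Conclusion}\label{sec:conc}
In random order, the Filter is governed by the sparsity of projections onto larger simplices. Scale $2b$ controls the serial runtime, and scale $k^2b$ decides whether $k$ Filters reduce the problem to size $n/k$. The results are theoretical: we have not optimized constants, and the factors $L(n)$ and $L(k)$ are small at practical sizes. It remains open to determine the retained size up to constants for each vector that is not reduced, or after an additional local sweep.

\appendix
\section{Mathematical Proofs}\label{app:proofs}
When $d$ is in random order, $X_1,\dots,X_n$ denote its entries as read. We write $p_t$ for the pivot after the first loop of the Filter has read $t$ entries, with $p_0=-\infty$. If $R$ is the sum of a sample without replacement from numbers in $[0,c]$, then $\mathrm{Var}\,R\le cE[R]$. Chebyshev's inequality then gives
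\begin{equation}\label{eq:cheb}
P(R<E[R]/2)\le4c/E[R].
\end{equation}

\subsection{The Filter}
\begin{proof}[Proof of Theorem~\ref{thm:key}]
Let $a_t:=\one\{p_{t-1}<\min(X_t,\theta)\}$ and $A_t:=a_1+\dots+a_t$. With the convention $\psi(\infty)=2b$, set
\[U_t:=A_t\,\psi\big(Y-\min(p_t,\theta)\big).\]
Then $U_0=0$ and $A(\theta)\psi(Y-\theta)\le U_\ell$.

Let $D_t$ be the event $p_{t-1}<\min(X_t,Y,\theta)$. Outside $D_t$ we have $U_t=U_{t-1}$. Indeed, if $p_{t-1}\ge\min(X_t,\theta)$, then neither factor changes. Otherwise $Y\le p_{t-1}<\theta$, and both values are zero.

On $D_t$, put $x_t:=X_t-p_{t-1}$, $y_t:=Y-p_{t-1}$ and $m:=A_{t-1}$. Since the pivot does not decrease,
\[U_t-U_{t-1}\le\psi(y_t)\le\psi(y_t)-\psi(x_t)+2b.\]
Suppose in addition that $y_t\le2b$, which forces $t\ge2$, and that $p_t<\min(Y,\theta)$. All earlier acceptances are counted by $m$, so $|J|\le m$ before step $t$. Hence $p_t\ge p_{t-1}+x_t/(m+1)$, whether or not a reset occurs, and
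\[U_t-U_{t-1}\le(m+1)\Big(y_t-\frac{x_t}{m+1}\Big)-my_t=y_t-x_t\le\psi(y_t)-\psi(x_t).\]
In all cases, therefore,
\begin{align*}
U_t-U_{t-1}\le{}&\one_{D_t}\big(\psi(y_t)-\psi(x_t)\big)+2b\,\one\{D_t,\ p_t\ge\min(Y,\theta)\}\\
&+2b\,\one\{D_t,\ y_t>2b\}.
\end{align*}
Exchanging $X_t$ and $Y$ preserves the joint law, the pivot $p_{t-1}$ and the event $D_t$. So the first term has mean zero, and the last event has the same probability as $F_t:=D_t\cap\{x_t>2b\}$. The event in the middle term occurs for at most one $t$. Thus
\[E[U_\ell]\le2b+2b\sum_tP(F_t).\]

Let $M_t:=\max_{i\le t}X_i$ and $M_0:=-\infty$, so that $M_t\le p_t+b$. Suppose that $F_t$ occurs and that $F_{t'}$ occurs for some $t'>t$. Then
\[Y>p_{t'-1}\ge p_t\ge X_t-b>p_{t-1}+b\ge M_{t-1},\]
so $\min(X_t,Y)>M_{t-1}$. Among $t+1$ variables, at most one pair strictly exceeds all the others. By exchangeability, the last event therefore has probability at most $\binom{t+1}{2}^{-1}$. Counting the final occurrence of $F_t$ separately gives
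\[\sum_tP(F_t)\le1+\sum_{t\ge1}\frac2{t(t+1)}=3.\]
Hence $E[U_\ell]\le8b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Every block has the law of an initial block, and $A_t$ is nondecreasing in $t$. So it suffices to bound $E[A_n]$. Put $\Phi:=\sum_i\psi(d_i-\theta)$. We may assume that $\Phi>0$ and $n\ge2$.

Let $r:=\lfloor n/2\rfloor$ and $R:=\sum_{i>r}\psi(X_i-\theta)$. Theorem~\ref{thm:key}, applied with $Y=X_i$ for each $i>r$, gives $E[A_rR]\le8nb$. Since $E[R]\ge\Phi/2$, inequality~(\ref{eq:cheb}) gives $P(R<\Phi/4)\le16b/\Phi$. Therefore
\[\Phi E[A_r]\le4E[A_rR]+\Phi\, r\,P(R<\Phi/4)\le40nb.\]
Finally, $E[a_{t+1}]\le P(p_{t-1}<\min(X_{t+1},\theta))=E[a_t]$. As $n\le3r$, it follows that $E[A_n]\le3E[A_r]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Let $\theta:=\tau(\lambda b)$, so that the event in question is $p^*<\theta$. Since $p^*\ge\max_id_i-b$, this event is empty unless $\theta>\max_id_i-b$. In that case $\sum_i\psi(d_i-\theta)=G(\theta)=\lambda b$. On the event, (\ref{eq:JA}) bounds $|\I|$ by the sum of $A(\theta)$ over the $k$ blocks. Now apply Proposition~\ref{prop:count} to each block.
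\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Upper bound.} Let $\theta:=\tau(knb/h_k)$, so that $N(\theta)\le h_k$. If $N(\theta)=n$, there is nothing to prove. Otherwise $\theta\ge\min_id_i>\max_id_i-b$, and so $\sum_i\psi(d_i-\theta)=knb/h_k$. Summing (\ref{eq:JA}) over the blocks and applying Proposition~\ref{prop:count} gives $E|\I|\le h_k+120h_k$.

\emph{Lower bound.} We may assume $n\ge4$. Take $\ell:=n/k$ if $k\ge2$, and $\ell:=\lfloor n/2\rfloor$ if $k=1$. Then $n/(3k)\le\ell\le n/2$. Run the Filter on $X_1,\dots,X_\ell$, and let $m_t$ be the number of entries accepted among the first $t$. There are no resets, so $E|\I|\ge kE[m_\ell]$, and $m_tp_t+b$ is the sum of the entries accepted up to time $t\ge1$. We first show that $m_\ell G(p_\ell)\ge nb/4$ with probability at least $1/64$.

For an entry $y$ of $d$, define
\[\xi_t(y):=\one\{p_{t-1}<\min(X_t,y)\}(y-X_t),\qquad w(y):=b+\sum_{t\le\ell}\xi_t(y).\]
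The partial sum $b+\sum_{i\le t}\xi_i(y)$ equals $m_t(y-p_t)$ up to and including the first $t$ with $p_t\ge y$. It is positive before that time and constant afterwards. Since $|\xi_t(y)|<b$, we obtain
\begin{equation}\label{eq:w}
w(y)_+=m_\ell(y-p_\ell)_+,\qquad -b<w(y)\le(\ell+1)b.
\end{equation}
Let $Y:=X_n$ and $Y':=X_{n-1}$. Exchanging $X_t$ and $Y$ changes the sign of $\xi_t(Y)$. Hence $E[w(Y)]=b$, and so $b\le E[w(Y)_+]\le2b$.

For $t<u$, exchanging $X_u$ and $Y'$ fixes $\xi_t(Y)$ and changes the sign of $\xi_u(Y')$. So $E[\xi_t(Y)\xi_u(Y')]=0$, and the same holds for $t>u$. For $t=u$, let $C_t$ be the event $p_{t-1}<\min(X_t,Y,Y')$, which is symmetric in these three variables. The identity
\[2(Y-X_t)(Y'-X_t)=(Y-X_t)^2+(Y'-X_t)^2-(Y-Y')^2\]
then gives
\[E[\xi_t(Y)\xi_t(Y')]=\tfrac12E[\one_{C_t}(Y-Y')^2]=E[\one_{C_t}(Y-Y')_+^2]\le bE[\one_{C_t}\psi(Y-Y')].\]
Now $\sum_t\one_{C_t}\le A(Y')$. Given $Y'$, the variables $X_1,\dots,X_\ell,Y$ are exchangeable. Theorem~\ref{thm:key} with $\theta=Y'$ therefore yields $\mathrm{Cov}(w(Y),w(Y'))\le8b^2$. By (\ref{eq:w}),
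\[E[w(Y)_+w(Y')_+]\le E[(w(Y)+b)(w(Y')+b)]\le12b^2.\]
Consequently $Z:=\frac1{n-\ell}\sum_{i>\ell}w(X_i)_+$ satisfies
\[E[Z]\ge b,\qquad E[Z^2]\le12b^2+\frac{(\ell+1)b\cdot2b}{n-\ell}\le16b^2.\]
The Paley--Zygmund inequality gives $P(Z\ge b/2)\ge1/64$. On this event $m_\ell G(p_\ell)\ge(n-\ell)Z\ge nb/4$, as claimed.

Let $\beta:=2knb/h_k$. The minimality of $h_k$ gives $s(\beta)>h_k/2$. Let $B$ count the entries above $\tau(\beta)$ among the first $\ell$, so that
\[\mu:=E[B]=\ell s(\beta)/n\ge h_k/(6k).\]
If $\mu<512$, then $m_\ell\ge1>h_k/(3072k)$ and we are done. Otherwise, by (\ref{eq:cheb}), the events $Z\ge b/2$ and $B\ge\mu/2$ hold together with probability at least $1/128$. Suppose they do. If $G(p_\ell)\le\beta$, then $m_\ell\ge nb/(4\beta)=h_k/(8k)$. If $G(p_\ell)>\beta$, then $p_\ell<\tau(\beta)$, so all $B$ entries were accepted and $m_\ell\ge h_k/(12k)$. Thus $E[m_\ell]\ge h_k/(1536k)$.
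\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Fix an entry $y$, and let $V$ be the sum of $(x-y)_+$ over the other entries $x$ of its block. The entry survives exactly when $V<b$. Those other entries form a uniform sample without replacement. So $E[V]=\rho G(y)$, where $\rho=(n/k-1)/(n-1)\in[1/(2k),1/k]$.

By Markov's inequality, each of the $s(kb/2)$ entries with $G(y)<kb/2$ survives with probability at least $1/2$. This proves the lower bound.

The expectation of a convex function of a sample sum does not decrease if the sample is drawn with replacement \citep[Theorem~4]{hoeffding}. Since $e^{-u}\le1-u/2$ on $[0,1]$, this gives
\[P(V<b)\le eE[e^{-V/b}]\le\exp\big(1-\rho G(y)/(2b)\big).\]
The right side is at most $e^{1-\lambda/4}$ if $G(y)\ge\lambda kb$, which holds for all but $s(\lambda kb)$ entries.
\end{proof}

\subsection{Upper Bounds on Runtime}
\begin{lemma}\label{lem:chain}
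Suppose that Condat's or Michelot's sweeps start from a set $J_0$ containing every entry above $\pi(J_0)$. Then the number of visits is at most $|J_0|$ plus the cost of a chain starting at $\pi(J_0)$.
\end{lemma}
\begin{proof}
Let $J_i$ be the set after $i$ sweeps, and let $q_i:=\pi(J_i)\le\tau$. Deleting entries at or below the pivot does not lower it. By induction,
\[\{j\mid d_j>q_{i+1}\}\subseteq J_{i+1}\subseteq\{j\mid d_j>q_i\}.\]
It follows that
\[G(q_i)-N(q_i)(q_{i+1}-q_i)=\sum_{j:\,d_j>q_i}(d_j-q_{i+1})\le\sum_{j\in J_{i+1}}(d_j-q_{i+1})=b,\]
which is the chain inequality. A sweep that deletes nothing has pivot $\tau$, so there is a first $r$ with $q_r=\tau$. Then $J_{r+1}=\{j\mid d_j>\tau\}$, and a sweep of this set deletes nothing. The number of visits is at most $\sum_{i\le r+1}|J_i|\le|J_0|+\sum_{i\le r}N(q_i)$.
\end{proof}

For a chain, put $e_i:=G(q_i)-b$ and $N_i:=N(q_i)$. Since $e_i-e_{i+1}\ge N_{i+1}(q_{i+1}-q_i)\ge N_{i+1}e_i/N_i$, we have Radzik's inequality
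\begin{equation}\label{eq:radzik}
e_{i+1}\le e_i(1-N_{i+1}/N_i).
\end{equation}
Given $\kappa\ge2$, call an index $i<r$ \emph{fast} if $N_{i+1}\le(1-1/\kappa)N_i$, and \emph{slow} otherwise. A fast index has $N_i\le\kappa(N_i-N_{i+1})$, so all fast indices together cost at most $\kappa N_0$. A slow index has $e_{i+1}\le e_i/\kappa$.

\begin{lemma}\label{lem:cost}
For every $\kappa\ge2$, the cost of a chain is at most each of
\begin{gather}
W+N_0\Big(\kappa+1+\frac{\ln(G(q_0)/b)}{\ln\kappa}\Big),\label{eq:costa}\\
W+4N_0+2\sum_{j\ge1}s(2^jb)\,\one\{G(q_0)>2^jb\}.\label{eq:costb}
\end{gather}
\end{lemma}
\begin{proof}
The indices with $e_i\le b$ form a chain of cost at most $W$. At most $1+\ln(G(q_0)/b)/\ln\kappa$ of the other indices are slow. This proves (\ref{eq:costa}).

For (\ref{eq:costb}), take $\kappa=2$. For each $j\ge2$, at most two slow indices have $G(q_i)\in(2^{j-1}b,2^jb]$, because $e_i$ varies by a factor less than $4$ in this range. If the range contains $G(q_0)$, bound their costs by $N_0$. Otherwise $G(q_0)>2^jb$, and their costs are at most $s(2^jb)$.
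\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
Consider a chain with $e_0\le b$, so that $N_0\le s(2b)$. Take $\kappa=2$. By (\ref{eq:radzik}), the equality $N_{i+1}=N_i$ forces $i+1=r$.

(i) We have $N_0>\dots>N_{r-1}\ge1$, so $r\le s(2b)$. The cost is at most $(r+1)s(2b)\le2s(2b)^2$.

(ii) Since $\tau-q_i\le e_i$, the inequality $e_i<\delta$ implies $N_i=N_r$, and hence $i\ge r-1$. At most $1+\log_2(b/\delta)$ slow indices have $e_i\ge\delta$. The fast indices cost at most $2s(2b)$. Adding these contributions gives the bound.

(iii) Let $\phi(\beta):=\ln s(\beta)$ on $[b_0,4b_0]$. This function is nondecreasing, with values in $[0,\ln S]$. Define
\[\Lambda:=\max\Big\{1,\ \sup_{0<e\le b}\frac{b_0(\phi(b+e)-\phi(b))}{e}\Big\}.\]
For a finite measure $\nu$ on $\mathbb{R}$, the Hardy--Littlewood maximal inequality bounds the Lebesgue measure of $\{t\mid\sup_{e>0}\nu([t,t+e))/e>y\}$ by $2\nu(\mathbb{R})/y$. With $\nu=d\phi$, it gives $P(\Lambda>x)\le2(\ln S)/x$ for $x\ge1$. Hence $E[\ln\Lambda]=O(\ln\ln(16S))$.

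Put $z_i:=\Lambda e_i/b_0\le2\Lambda$. Since $N_i=s(b+e_i)$,
\[1-N_{i+1}/N_i\le1-s(b)/N_i\le\phi(b+e_i)-\phi(b)\le z_i.\]
So (\ref{eq:radzik}) gives $z_{i+1}\le z_i^2$. Splitting into fast and slow indices shows that those with $z_i>1/2$ cost at most $S(3+\log_2(4\Lambda))$. After $O(\ln\ln(16S))$ further steps, $z_i<1/S$. The last display then forces $N_i=s(b)$, so $i\ge r-1$. Therefore $W=O(S\ln\Lambda+S\ln\ln(16S))$, and we take expectations.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:serial} and~\ref{thm:parallel}]
In Algorithm~\ref{alg:par}, the sweeps start from $J_0=\{i\mid d_i>p^*\}\subseteq\I$. Its pivot is $q_0=p^*+(G(p^*)-b)/N(p^*)\ge p^*$. In Condat's method, $k=1$, $J_0=\I$ and $q_0=p^*$. In both cases Lemma~\ref{lem:chain} applies, with $N_0\le N(p^*)\le|\I|$ and $G(q_0)\le G(p^*)$. The work outside the sweeps is $O(n/k+k+|J_0|)$.

We first show that $E[N(p^*)]=O(H_k)$. Let $j$ be the least positive integer with $s(2^jb)\ge kn/2^j$. If $j=1$, then $H_k\ge n/2$. Otherwise, Proposition~\ref{prop:weak} with $\lambda=2^{j-1}$ gives
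\[E[N(p^*)]\le s(\lambda b)+120kn/\lambda\le241H_k.\]
Next, for every $j\ge1$, the event $G(q_0)>2^jb$ implies $|\I|\ge s(2^jb)$. So the same proposition gives
\[s(2^jb)\,P(G(q_0)>2^jb)\le\min\{s(2^jb),\,120kn/2^j\}.\]
By (\ref{eq:costb}), the chain has expected cost at most $W+O(H_k)$. Since $H_1\le n$, this and Proposition~\ref{prop:W} prove Theorem~\ref{thm:serial}.

It remains to prove the bound with $nL(k)$. By Proposition~\ref{prop:weak},
\[E\Big[N_0\Big(\ln\frac{G(q_0)}{kb}\Big)_+\Big]\le\int_k^\infty E\big[|\I|\,\one\{G(p^*)>\lambda b\}\big]\frac{d\lambda}{\lambda}\le120n.\]
So (\ref{eq:costa}) has expectation at most $W+n(\kappa+1+(\ln k+120)/\ln\kappa)$. With $\kappa=\max\{2,\sqrt{\ln k}\}$, this is $W+O(nL(k))$.
\end{proof}

\subsection{Sharpness}
\begin{proof}[Proof of Theorems~\ref{thm:sharp} and~\ref{thm:parsharp}]
The upper bounds for random order follow from Theorems~\ref{thm:serial} and~\ref{thm:parallel} and Proposition~\ref{prop:W}(i). In any order, both serial methods begin sweeping with $q_0\ge\max_id_i-b$, so $G(q_0)\le nb$. Then (\ref{eq:costa}) with $\kappa=\max\{2,\sqrt{\ln n}\}$ gives $O(nL(n)+\sigma^2)$.

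For the lower bounds, take $b=1$. Reading the input takes time $\Omega(n)$ in serial and $\Omega(n/k)$ in parallel. We give one instance for each remaining term.

\medskip\noindent\emph{The term $\sigma^2$.} We use an instance of the type in \citet[Example~1]{liu}, and show that it withstands shuffling. It has two \emph{large} entries equal to $1/2$, the \emph{small} entries $-(2\sigma)^{-j-1}$ for $1\le j\le\sigma-2$, and $n-\sigma$ \emph{fillers} equal to $-10$. Then $\tau=0$ and $s(2)\le\sigma$. A set with at most one large entry has pivot at most $-1/(2\sigma)$, which is below every small entry.

In the serial Filter, the first non-filler moves all preceding fillers to $J'$. After that, no filler enters $J$ and no reset occurs. So the output has no fillers, and it contains the set $Q$ of small entries that precede the second large entry. Here $E|Q|=2(\sigma-2)/3$. In Algorithm~\ref{alg:par}, the large entries lie in different blocks with probability at least $1/2$. In that event $J_0$ consists of all non-fillers, and we let $Q$ be the set of all small entries; otherwise we let $Q=\emptyset$. In both cases $E|Q|\ge(\sigma-2)/2$, and given $Q$, the relative order of its entries is uniform.

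Suppose that the current set has both large entries, no fillers, and lowest entry $-x<0$. Its pivot is at most $-x/\sigma$, while all its other entries are at least $-x/(2\sigma)$. So the small entries are deleted one at a time, in increasing order. Two entries of $Q$ that are consecutive in value are deleted in different sweeps if the larger one comes first, which has probability $1/2$. Hence the $i$th smallest entry of $Q$ is visited at least $i/2$ times on average. The expected runtime is at least $E[|Q|^2]/4=\Omega(\sigma^2)$, and the worst order is no faster. Michelot's method deletes one small entry per sweep, so it also takes time $\Omega(\sigma^2)$.

\medskip\noindent\emph{The terms $nL(n)$ and $nL(k)$.} Put $K:=n$ in the serial case and $K:=k$ in the parallel case. We may assume that $K$ exceeds a large constant. Let $r$ be the largest integer with $(8r)^r\le K/2$, so that $r=\Theta(L(K))$.

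Take twelve large entries equal to $1/4$. Divide the others into $r$ groups of size at least $n/(2r)$, and give group $j$ the value $-x_j$, where $x_j:=(8r)^j/n\le1/2$. This vector is reduced, and $s(2)=12$ because $G(0)=3$. If $j\ge2$ and $J$ contains at least half of group $j$, then
\[\sum_{i\in J}d_i-1\le2-\frac{n}{4r}x_j=2-2(8r)^{j-1}<-(8r)^{j-1}.\]
Since $|J|\le n$, it follows that
\begin{equation}\label{eq:block}
\pi(J)<-x_{j-1}\quad\text{whenever $J$ contains at least half of group $j$.}
\end{equation}

For the serial methods, list group $r$ first, then groups $1,\dots,r-1$, and then the large entries. The Filter accepts all of group $r$, and by (\ref{eq:block}) it then accepts everything else. By induction, groups $1,\dots,r-i$ are intact when sweep $i$ starts. Indeed, during that sweep groups $1,\dots,r-i-1$ are visited while group $r-i$ is still intact, so they survive by (\ref{eq:block}). The same induction applies to Michelot's method in any order. Thus each entry of group $j$ is visited at least $r-j$ times, for a total of $\Omega(nr)$.

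For the parallel methods, the large entries lie in distinct blocks with probability at least $1-66/k$. Then every subset $J$ of a block satisfies
\[\sum_{i\in J}(d_i+x_r)\le\tfrac14+\tfrac nkx_r\le\tfrac34<1,\]
so $\pi(J)<-x_r$. All $n$ entries therefore reach the serial phase, with or without local sweeps or a shared pivot.

Cut the positions into eight intervals of length $\lfloor n/8\rfloor$ or $\lceil n/8\rceil$. By Chebyshev's inequality and a union bound, with probability $1-O(r^2/n)$ each interval holds less than a quarter of each group. So this event and the previous one hold together with probability at least $1/2$; assume that they do.

View the sweeps as a pointer moving cyclically through the positions. Let $t_j$ be the first moment at which more than half of group $j$ has been deleted. By (\ref{eq:block}), group $j-1$ is intact until $t_j$. Between $t_j$ and $t_{j-1}$ the pointer must therefore meet at least three intervals, and so it travels at least $\lfloor n/8\rfloor$ positions. Hence every entry of group $j$ is visited at least $(r-j-1)/9-1$ times. The total is again $\Omega(nr)$.
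\end{proof}

\section{Distribution Examples}\label{app:ex}
(A) \emph{Power-law profiles.} Let $d_i=-w(i/n)^{1/\alpha}$, where $\alpha>0$ and $0<w\le b$. This vector is reduced. For $r\ge2$ we have $G(d_r)=\Theta(wr(r/n)^{1/\alpha})$, with constants depending on $\alpha$. In random order, Theorem~\ref{thm:law} therefore gives
\[E|\I|=\Theta\Big(\min\Big\{n,\ (kb/w)^{\frac{\alpha}{2\alpha+1}}\,n^{\frac{\alpha+1}{2\alpha+1}}\Big\}\Big).\]
Every exponent of $n$ in $(1/2,1)$ occurs, and $\alpha=1$ gives $2/3$.

\medskip\noindent(B) \emph{Uniform entries.} Let the $d_i$ be i.i.d.\ $U[0,1]$, and fix $b\ge1$; constants may depend on $b$. The vector is almost surely reduced. \citet{dai} bound $E[s(\beta)]$ by $\sqrt{2\beta(n+1)+1/4}+1/2$. Put $m:=(kn^2)^{1/3}$ and $\beta:=knb/m=bm^2/n$. Since $s$ is nondecreasing,
\[\min\{m,s(\beta)\}\le h_k\le\max\{m,s(\beta)\}.\]
The right side has expectation $O(m)$. For the left side, let $y$ be the $r$th largest entry, where $r=\lceil m/2\rceil$. Then $E[G(y)]=r(r-1)/(2(n+1))\le\beta/2$. By Markov's inequality, $s(\beta)\ge m/2$ with probability at least $1/2$. Hence $E|\I|=\Theta((kn^2)^{1/3})$.

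The same bound on $E[s(\cdot)]$ gives $E[H_k]=O(m)$. If $d_i\le\tau$, then $\tau$ is also the threshold of the vector with $d_i$ removed, and that threshold is independent of $d_i$. So some entry lies in $(\tau-n^{-3},\tau]$ with probability at most $n^{-2}$. Parts (i) and (ii) of Proposition~\ref{prop:W} now give $E[W]=O(\sqrt n\log n)$. Since $k\le m$, Theorem~\ref{thm:parallel} yields the expected runtime $O(n/k+(kn^2)^{1/3})$.

\end{document}
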